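# Exactly Risk-Free Offline Policy Adaptation from Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline adaptation (COA) exploits a target agent without risk, provided that the target's policy is known exactly on the dataset states. A finite dataset never provides this knowledge. We ask how much of the COA value survives when a rule sees finitely many episodes and its expected return must be at least the security value against every target, with no error term. We determine the answer for every finite discounted Markov game. Call an unexploitable opponent an *alibi* if it could have produced the dataset. The attainable value is the COA value over the policies that best respond to every alibi, and one sequence of exactly risk-free rules approaches it for all targets and rollout policies. When the log hides part of the play, a second, algebraic obstruction appears. For finite games with any known logging channel, we prove that these two obstructions are the only ones. In that setting we give an explicit rule with error $O(\sqrt{\log n/n})$ and show that the logarithm is necessary.

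## 1 Introduction

In offline policy adaptation, an agent knows the game and holds a record of a target agent's past behavior. Wu et al. [1] propose to maximize the worst-case return over all opponents that agree with the target on the recorded states. They call the solution risk-free. In particular, it never earns less than the security value, which the agent could guarantee without any data.

This guarantee needs the target's exact action probabilities on the dataset. With finitely many samples, no policy of full support can be ruled out, so guarding against every policy that remains possible means ignoring the data. The usual remedy is to tolerate a small loss or a small probability of failure.

There is another option. We can keep the guarantee exact and impose it on the *rule* that turns data into a policy: against every fixed target, the return averaged over the dataset must be at least the security value. Such rules can exploit. In rock-paper-scissors, best responding to one recorded move of a target $y$ earns $\frac12\sum_{i<j}(y_i-y_j)^2$, which is positive unless $y$ is uniform. How much of the COA value can such rules recover in general?

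We answer this question with three results.

- **Markov games (Theorem 4.2).** The only restriction is to best respond to every unexploitable opponent that could have produced the data. If there is no such opponent, the entire COA value is attainable in the limit. No coverage or nondegeneracy assumption is needed, and the rollout policy is unknown.
- **Lossy logs (Theorems 4.5 and 4.7).** For a general logging channel there are three regimes. In one of them, the data can show beyond any reasonable doubt how to exploit the target, and yet no risk-free rule can do so.
- **Sample size (Proposition 4.6 and Theorem 4.8).** With a known channel, one record suffices for a strictly positive worst-case gain whenever any number of records does. Exact safety slows the uniform rate from $n^{-1/2}$ to $\sqrt{\log n/n}$.

## 2 Related Work

**Opponent exploitation.** Restricted Nash responses [2] trade exploitation against exploitability. Recent methods of Li and Huang [3] and Guo [4] impose a value floor on each deployed strategy. With zero slack they can only select among optimal strategies, which gains nothing in rock-paper-scissors. Ganzfried and Sandholm [5] characterize safe exploitation of adaptive opponents in repeated games, where only the opponent's past mistakes, or gifts, may be put at risk. We use their idea of paying for risk with gifts. Our agent earns nothing from the logged games, however, and can also exploit when no gift exists.

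**Learning with a baseline.** Müller et al. [6] combine $O(1)$ cumulative risk with $\tilde O(\sqrt T)$ regret on the support of a minimax strategy. Earlier full-information results [7] also allow a small positive loss. Safe policy improvement [8] allows a failure probability. We require zero expected loss and determine the best attainable value for each target, including when actions outside the equilibrium support can be used.

**Maximin statistical decisions.** In treatment choice, ignoring the data is maximin [9, 10]. The easy half of Theorem 4.2 extends the familiar reasoning that any chance of choosing a risky treatment is punished. Cheng [11] studies when data can improve a robust decision under every possible data-generating process. We know of no earlier characterization of the limiting performance of exactly maximin rules in Markov games or under general logging channels.

**Techniques.** Our local improvement step is the replicator step of absolutely expedient learning [12]. We also use facial reduction [13], Pólya's theorem as a tool for simulating coins [14], and randomization to binary outcomes [15]. The algebraic obstruction resembles analyticity arguments for similar tests [16]. For lossy logs, the COA value is Rustichini's partial-monitoring benchmark [17].

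## 3 Preliminary

A game has finite states $S$, finite action sets $A$ and $B$, transitions $P$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. A random start is handled by adding a state. Only player 1's reward $r$ matters, so the game may be competitive or cooperative. We scale $r$ to $[0,1-\gamma]$, so that returns lie in $[0,1]$.

Player 2 uses a stationary policy $\mu$, and the true target is $\pi_B$. Player 1's policy $\pi$ may depend on all past states and actions. By Kuhn's theorem, mixtures of such policies are again policies.

By Shapley's theorem [18], the zero-sum game with reward $r$ has a value $V^*(s)$, and player 1 has a stationary optimal policy $\sigma$. The matrix

$$G_s(a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V^*(s')-V^*(s)$$

has value $0$ and entries in $[-1,1]$. Writing $J_s$ for the return from $s$, we define the *gain*

$$\Gamma_s(\pi,\mu)=J_s(\pi,\mu)-V^*(s)=\mathbb E\sum_{i\ge0}\gamma^iG_{s_i}(a_i,b_i)\in[-1,1].\tag{1}$$

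We omit the subscript for the initial state.

The dataset consists of $n$ independent episodes of a fixed finite length, in which the target plays with an unknown rollout policy $\rho$. Let $D$ be the set of states at which an action is recorded with positive probability under $(\rho,\pi_B)$. Following [1], let $\mathcal C_D$ be the set of stationary policies that equal $\pi_B$ on $D$, and let

$$g_{\rm COA}=\max_\pi\min_{\mu\in\mathcal C_D}\Gamma(\pi,\mu).$$

**Definition 3.1.** *Risk-free rule.* A rule $R$ maps datasets to policies. Let $\Gamma(R,\mu)$ be its expected gain against $\mu$ when $\mu$ also generates the data. The rule is risk-free if $\Gamma(R,\mu)\ge0$ for every $\mu$ and every $\rho$.

We use *strict complementarity* [19]: every matrix game has optimal strategies $x,y$ such that the support of each is exactly the set of pure best responses to the other.

## 4 Risk-Free Adaptation from Finite Data

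Section 4.1 treats Markov games, Section 4.2 treats lossy logs, and Section 4.3 gives an explicit rule with rates. All proofs are in Appendix A.

### 4.1 The Risk-Free Value of a Markov Game

**Definition 4.1.** *Alibi.* A stationary policy $\nu$ is an alibi for $(\rho,\pi_B)$ if

1. $\Gamma(\pi,\nu)\le0$ for every $\pi$, and
2. $\nu(b|s)>0$ whenever $s\in D$ and $\pi_B(b|s)>0$.

Let $\Pi_{\rm al}$ be the set of policies $\pi$ with $\Gamma(\pi,\nu)=0$ for every alibi $\nu$. Define

$$g_{\rm RF}=\sup_{\pi\in\Pi_{\rm al}}\ \min_{\mu\in\mathcal C_D}\Gamma(\pi,\mu).\tag{2}$$

An alibi need not fit the observed frequencies. It only has to make the data possible. Since $\sigma\in\Pi_{\rm al}$, we have $0\le g_{\rm RF}\le g_{\rm COA}$. If no alibi exists, then $g_{\rm RF}=g_{\rm COA}$.

**Theorem 4.2.** *In every finite discounted Markov game:*

*(a) For every $n$, $\rho$ and $\pi_B$, every risk-free rule satisfies $\min_{\mu\in\mathcal C_D}\Gamma(R,\mu)\le g_{\rm RF}$.*

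*(b) There are risk-free rules $R_n$, using $n$ episodes and depending only on the game, such that for every $\rho$ and $\pi_B$,*

$$\lim_{n\to\infty}\ \min_{\mu\in\mathcal C_D}\Gamma(R_n,\mu)=g_{\rm RF}.$$

The substance is part (b). Testing for a weakness and then exploiting it does not work, because a false alarm can cause a loss against nearly unexploitable targets, where there is almost no gain to offset it. We first build a rule whose gain is bounded below by a nonnegative polynomial in the target's action probabilities. We then switch to the desired policy with a probability that vanishes wherever this polynomial does.

When stage equilibria are unique, the answer is simple to state.

**Corollary 4.3.** *Suppose that each $G_s$ has a unique pair of optimal strategies. Call an action a deviation if it lies outside their supports, and let $S^\circ$ be the set of states reachable under equilibrium play. If $\pi_B$ deviates with positive probability at some state of $D\cap S^\circ$, then $g_{\rm RF}=g_{\rm COA}$. Otherwise, $\Pi_{\rm al}$ consists of the policies that never deviate until player 2 has deviated.*

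### 4.2 The Risk-Free Value under Lossy Logs

Wu et al. [1] allow a processing map that truncates or masks trajectories. To study such losses in general, we pass to the normal form. In this section and the next, $A$ and $B$ are finite sets of pure strategies, and $G\in[-1,1]^{A\times B}$ has value $0$. The target is any $y\in\Delta(B)$. Each of $n$ independent records is a signal in a finite set $Z$ with law $q=Ly$, where $L$ is a known column-stochastic matrix.

This covers every finite extensive-form game, including games of imperfect information, with any known rollout policy and per-episode processing. A rule outputs $x\in\Delta(A)$ and is risk-free if $\mathbb E[x]^\top Gy\ge0$ for all $y$.

Fix a strictly complementary pair $x^\circ,y^\circ$ with supports $A^\circ,B^\circ$. Let $Y^*$ be the set of player 2's optimal strategies, and put

$$K=\operatorname{span}(LY^*),\qquad Z^\circ=\operatorname{supp}(Ly^\circ),\qquad d(q)=\operatorname{dist}_2(q,K),\qquad \tau(q)=q(Z\setminus Z^\circ).$$

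Thus $\tau(q)$ is the probability of a signal that no optimal opponent produces.

**Definition 4.4.** *Tier.* The tier $k(q)$ and the sets $X_1\subseteq X_2\subseteq X_3$ are as follows.

| $k$ | Condition on $q$ | $X_k$ |
|---|---|---|
| 1 | $d(q)=0$ | $\{x\in\Delta(A^\circ):x^\top Ge_b=0\text{ for all }b\in B^\circ\}$ |
| 2 | $d(q)>0$, $\tau(q)=0$ | $\Delta(A^\circ)$ |
| 3 | $\tau(q)>0$ | $\Delta(A)$ |

For $q\in L\Delta(B)$, let $u_k(q)=\max_{x\in X_k}\min_{y:Ly=q}x^\top Gy$.

Here $u_3$ is the COA gain. The set $X_1$ consists of the mixed strategies in the affine hull of the optimal ones, and $X_2$ is the smallest face that contains the optimal ones.

**Theorem 4.5.** *For every $n$ and every $q\in L\Delta(B)$, every risk-free rule satisfies*

$$\min_{y:Ly=q}\mathbb E[x]^\top Gy\le u_{k(q)}(q).$$

The proof shows that the average output can leave the affine hull, or the face, of the optimal strategies only if $q$ leaves the affine hull, or the face, of $LY^*$. The face restriction is the alibi obstruction. The affine restriction is additional. It arises because the average output is a polynomial in $q$.

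### 4.3 An Optimal Rule

Write $\beta(y)=y(B\setminus B^\circ)$. Constants in this section depend only on $G$ and $L$.

**Proposition 4.6.** *There are $\eta>0$ and a one-record rule $x_0:Z\to\Delta(A^\circ)$ such that $x_0(z)\ge x^\circ/2$ for all $z$, and*

$$\mathbb E[x_0(z)]^\top Gy\ge\eta\big(d(Ly)^2+\beta(y)\big)\quad\text{for all }y.$$

*Its worst-case gain over $\{y:Ly=q\}$ is positive whenever $u_{k(q)}(q)>0$.*

By linear programming duality, $u_k(q)$ is the maximum of $\lambda^\top q$ over the polyhedron $\{(x,\lambda):x\in X_k,\ L^\top\lambda\le G^\top x\}$. By the Minkowski–Weyl theorem, some finite subset $\mathcal V_k$ of this polyhedron contains a maximizer for every $q\in L\Delta(B)$. Let $\Lambda\ge1$ bound $\|\lambda\|_\infty$ on these three sets. Let $\phi_1,\dots,\phi_r$ be an orthonormal basis of $K^\perp$.

Split the data into $r+3$ blocks of $m=\lfloor n/(r+3)\rfloor$ records, and let $\varepsilon=C_0\sqrt{\log m/m}$ for a large constant $C_0$. The rule has four steps.

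1. **Candidates.** Compute the empirical law $\hat q$ of one block. For each $k$, maximize $\lambda^\top\hat q$ over $(x,\lambda)\in\mathcal V_k$. Set $\hat x_k=x$ if the maximum is at least $\Lambda\varepsilon$, and $\hat x_k=x^\circ$ otherwise.
2. **Signed test.** For each $i\le r$, take a new block and replace each record $z$ by an independent random sign with mean $\phi_i(z)$. Let $\psi$ indicate that some block's average sign exceeds $\varepsilon$ in absolute value. Let $\delta_0$ be the probability of this event for fair signs, and set $\zeta=\psi-\delta_0$.
3. **Selection.** If a new block contains a signal outside $Z^\circ$, set $\hat x=\hat x_3$. Otherwise set $\hat x=(1-\zeta)\hat x_1+\zeta\hat x_2$.
4. **Output.** With a record $z$ from the last block, return $\frac1m x_0(z)+(1-\frac1m)\hat x$.

For $n$ below a constant, the rule returns $x^\circ$. The weight $\zeta$ can be slightly negative, which cancels false alarms exactly in expectation.

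**Theorem 4.7.** *This rule always outputs a mixed strategy and is risk-free. There is a constant $C$ such that, for all $n\ge2$ and all $y$, with $q=Ly$,*

$$\mathbb E[x]^\top Gy\ge u_k(q)-C\sqrt{\log n/n}.\tag{3}$$

*This holds for $k=1$ always, for $k=2$ if $d(q)\ge C\sqrt{\log n/n}$, and for $k=3$ if $\tau(q)\ge C\log n/n$. In particular, the bound of Theorem 4.5 is attained in the limit for every $q$.*

Without the risk-free requirement, maximizing $\lambda^\top\hat q$ over $\mathcal V_3$ has expected error $O(n^{-1/2})$. The extra logarithm in (3) cannot be removed.

**Theorem 4.8.** *There is a fully logged $2\times3$ game in which, for all large $n$, every risk-free rule falls short of $u_3(q)$ by at least $\frac1{16}\sqrt{\log n/n}$ against some target with $\tau(q)=n^{-3/4}$.*

## 5 Didactic Examples

Payoffs in this section are unscaled returns.

**Case 1: An Unrelated Mistake Permits Exploitation.** Consider a two-step game modeled on the maze of [1]. Player 1 chooses an exit or a corridor. At the exit, player 2 concedes either $1$ or, by mistake, $2$. In the corridor, player 2 either ignores player 1, who earns $16$, or intercepts, and player 1 earns $-4$. The security value is $1$. Suppose that the rollout visits both places and that the target always ignores the corridor. COA then earns $16$.

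If the target never errs at the exit, then an opponent that never errs there and ignores the corridor with probability $1/10$ is an alibi. The exit is the only best response to it. Every risk-free rule therefore earns $1$, however large the dataset.

If the target errs at the exit with any positive probability, no alibi exists, and risk-free rules approach $16$. They do so even though, in the limit, they never visit the exit.

**Case 2: A Known Weakness That Cannot Be Exploited.** In Kuhn poker [20], the second mover has a unique optimal behavior strategy, with value $1/18$. Facing a bet, it folds the jack, calls with the king, and calls with the queen with probability $1/3$. An optimal first mover opens with a bet with probabilities $(\alpha,0,3\alpha)$ on the three cards, where $0\le\alpha\le1/3$.

Let the target move first, and let the log record only whether it opened with a bet. Optimal betting frequencies fill the interval $[0,4/9]$, so every $q$ has tier 1. All strategies in $X_1$ are equivalent to the optimal one.

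Now suppose that the target always bets. The law of the log identifies this behavior completely. Always calling with the queen raises the return to $1/3$, and this adjustment loses nothing against any optimal opponent. Nevertheless, Theorem 4.5 limits every risk-free rule to $1/9$, the return of the unadapted strategy. If the log also records the target's card, then a bet with the queen puts $q$ in tier 3, and $1/3$ becomes attainable in the limit.

## 6 Conclusion

We determined how much conservative offline adaptation can gain from finite data with no expected loss. In Markov games with logged episodes, alibis are the only obstruction. General logging channels add exactly one more.

The results have limitations. The guarantee averages over the dataset, so it requires a target that does not change between logging and deployment. Theorem 4.2 uses history-dependent policies and gives neither a rate nor an efficient algorithm. Theorem 4.7 is explicit, but it assumes a known channel, and its constants depend on the game.

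# A Proof

## Proof of Theorem 4.2(a)

Let $\nu$ be an alibi. Every output has gain at most $0$ against $\nu$, while $\Gamma(R,\nu)\ge0$. Hence the output on every dataset that is possible under $(\rho,\nu)$ has gain exactly $0$ against $\nu$. These datasets include all those possible under $(\rho,\pi_B)$. So the average output $\bar\pi$ under $(\rho,\pi_B)$ belongs to $\Pi_{\rm al}$.

All $\mu\in\mathcal C_D$ generate the same law of episodes, by induction on the time step. Thus $\Gamma(R,\mu)=\Gamma(\bar\pi,\mu)$ on $\mathcal C_D$, and the bound follows. $\square$

## Proof of Theorem 4.2(b)

We first fix $D$ and work with simpler data. Let $\theta=\mu|_D\in\Theta=\Delta(B)^D$. A *record* contains one independent action from $\theta(s)$ for each $s\in D$. Until the last step of the proof, a *rule* maps a fixed finite number of records and internal randomness to one of finitely many policies. Rules may start from any state, and bounds on their gains are asserted for all $\mu$. When rules are combined, each uses its own records.

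Fix $\theta_0\in\Theta$, the restriction of the target. We construct risk-free rules that are nearly optimal at $\theta_0$, and afterwards remove the dependence on $D$ and $\theta_0$.

Let $\mathcal P$ be the set of functions $\theta\mapsto\mathbb E_\theta\varphi(z_1,\dots,z_m)$ with $m$ finite and $\varphi\ge0$. It consists of polynomials and is closed under sums and products.

**Lemma A.1.** *Every polynomial that is strictly positive on $\Theta$ belongs to $\mathcal P$. If finitely many $f_i\in\mathcal P$ sum to $1$, then an index with law $(f_i(\theta))_i$ can be drawn from a fixed number of records.*

*Proof.* Pólya's theorem [21] states that a homogeneous polynomial that is positive on the simplex has nonnegative coefficients after multiplication by a high power of the sum of its variables. Regard $\theta$ as the vector of marginals of a law in $\Delta(B^D)$, homogenize, and apply this theorem. Each resulting monomial is the probability of a sequence of records. This proves the first claim.

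For the second, represent the $f_i$ with a common $m$. Replace each $\varphi_i$ by its conditional expectation given the action counts at the states of $D$. These multinomial counts are sufficient and complete, so the new functions do not depend on $\theta$ and sum to $1$. Use them as probabilities. $\square$

Define

$$t=t(\theta)=\frac12\prod_{s\in D}\ \prod_{b\in\operatorname{supp}\theta_0(s)}\theta(b|s).$$

Then $0\le t\le\frac12$ and $t(\theta_0)>0$. By Lemma A.1, a rule can toss a coin with bias $t^j$ for any $j\ge1$. A *$t$-mixture* is obtained from a fixed mixed action by finitely many operations $x\mapsto(1-t^j)x+t^jx'$, where $x'$ is a fixed mixed action. A rule can sample from any $t$-mixture.

**Lemma A.2.** *Let $G\in[-1,1]^{A\times B}$ have value $0$, let $N$ be a nonnegative matrix of the same size, and let $k\ge1$. There are a $t$-mixture $x(t)$, a set $B'\subseteq B$ and an integer $l\ge1$ such that*

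$$x(t)^\top(G+t^kN)e_b\ge t^l\,\mathbf 1[b\notin B']\qquad(b\in B,\ 0\le t\le\tfrac12).$$

*If $B'\ne\emptyset$, there are also mixed actions $x',y'$, with supports $A'$ and $B'$, such that:*

- *$x'^\top Ge_b=0$ for $b\in B'$;*
- *$Gy'\le0$, with equality exactly on $A'$;*
- *$N=0$ on $A'\times B'$.*

*Proof.* Choose a smallest set $B'$ for which some $t$-mixture $x$ and some $l\ge1$ satisfy, for all $t\in[0,\frac12]$,

$$x^\top Ge_b\ge0\quad(b\in B'),\qquad x^\top(G+t^kN)e_b\ge t^l\quad(b\notin B').$$

An optimal strategy shows that $B'=B$ is feasible. The first assertion follows.

Suppose that $B'\neq\emptyset$. The game restricted to the columns $B'$ has nonnegative value. Let $x',y'$ be strictly complementary in this game, and put $\tilde x=(1-t^{l+2})x+t^{l+2}x'$. For $b\notin B'$,

$$\tilde x^\top(G+t^kN)e_b\ge(1-t^{l+2})t^l-t^{l+2}\ge t^{l+1}.$$

For $b\in B'$, we have $\tilde x^\top Ge_b\ge0$ and

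$$\tilde x^\top(G+t^kN)e_b\ge t^{l+2}\,x'^\top Ge_b+t^{l+k+2}\,x'^\top Ne_b.$$

Both coefficients on the right are nonnegative. If either were positive, the right side would dominate a power of $t$ on $[0,\frac12]$, and $b$ could be removed from $B'$. So both vanish. The restricted game therefore has value $0$, and strict complementarity gives the remaining claims. $\square$

Let $U$ be the set of states from which some rule has gain at least a power of $t$. Choose a common exponent $k\ge1$. At each $s\notin U$, apply Lemma A.2 to $G_s$ and $N(a,b)=\gamma P(U|s,a,b)$. Call the resulting column set $B_s$, and put $\beta_s=\mu(B\setminus B_s\mid s)$.

Let $R_s$ draw its first action from $x(t)$. It continues with a rule of gain at least $t^k$ if the next state is in $U$, and with $\sigma$ otherwise. By (1),

$$\Gamma_s(R_s,\mu)\ge t^l\beta_s.$$

Since $s\notin U$, the set $B_s$ is nonempty. If $s\in D$, then $B_s$ also contains $\operatorname{supp}\theta_0(s)$, because otherwise $\beta_s\ge t$. Lemma A.2 therefore supplies mixed actions $x_s,y_s$ with supports $A_s,B_s$, and action pairs in $A_s\times B_s$ never lead into $U$.

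We use $R_s$ to *insure* other rules. If $R'$ is a rule from $s\notin U$, then

$$\Gamma_s(R',\mu)\ge p(\theta)-2\beta_s\quad\Longrightarrow\quad\Gamma_s\big((1-t^{l+2})R_s+t^{l+2}R',\,\mu\big)\ge t^{l+2}p(\theta),\tag{4}$$

because $(1-t^{l+2})t^l\ge2t^{l+2}$.

Call a policy starting outside $U$ *loyal* if it plays in $A_s$ at the current state $s$ for as long as all earlier actions of player 2 lay in the corresponding sets $B_{s'}$. Every policy starting in $U$ counts as loyal. Throughout, we disregard histories that the transitions or the policy's own actions make impossible.

**Lemma A.3.** *Every policy in $\Pi_{\rm al}$ is loyal.*

*Proof.* Assume that $s_0\notin U$. Choose $\kappa\in(0,1]$ with $(G_sy_s)_a\le-\kappa$ for all $s\notin U$ and $a\notin A_s$. Let $\nu(s)=y_s$ outside $U$. On $U$, let $\nu(s)$ mix an optimal strategy of $G_s$ with weight $\epsilon=\kappa(1-\gamma)/2$ on the uniform distribution. Then $G_s\nu(s)\le\epsilon$ on $U$.

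Let $\iota$ be the first time at which player 1 plays outside $A_s$. Against $\nu$, the state remains outside $U$ through time $\iota$, and the earlier terms of (1) have mean $0$. Hence

$$\Gamma(\pi,\nu)\le\mathbb E[\gamma^\iota]\Big(-\kappa+\frac{\epsilon}{1-\gamma}\Big)=-\frac\kappa2\,\mathbb E[\gamma^\iota].$$

The policy $\nu$ has the required supports, so it is an alibi. Zero gain against it forces $\iota=\infty$ almost surely. Since $\operatorname{supp}y_s=B_s$, this is loyalty. $\square$

Call a policy *playable* from $s$ if some rule that is risk-free from $s$ outputs it with positive probability under $\theta_0$.

**Lemma A.4.** *A policy that is deterministic and loyal for $T$ steps, and follows $\sigma$ afterwards, is playable.*

*Proof.* From $s\in U$, any policy can be mixed with weight $t^{k+1}$ into a rule of gain at least $t^k$, since $(1-t^{k+1})t^k\ge t^{k+1}$.

For $s\notin U$, use induction on $T$. The case $T=0$ is the policy $\sigma$. Otherwise, let $\pi$ begin with $a\in A_s$. Define $R'$ by drawing the first action from $x_s$ and continuing as follows.

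- If the first action is not $a$, follow $\sigma$.
- After $(a,b,s')$ with $b\in B_s$, use a risk-free rule that witnesses playability of the corresponding continuation of $\pi$.
- After $(a,b,s')$ with $b\notin B_s$, continue as $\pi$ does.

The continuations are drawn independently, so $R'$ outputs $\pi$ with positive probability under $\theta_0$. Conditional on player 2's first action $b$, its gain is at least $x_s^\top G_se_b=0$ if $b\in B_s$, and at least $-1$ otherwise. Now apply (4) with $p=0$. $\square$

Call a state *certified* if some rule from it has gain at least $p(\theta)$, for a polynomial $p:\Theta\to[0,1]$ with $p(\theta_0)>0$.

**Lemma A.5.** *If $s_0$ is not certified, then there is a policy $\mu$ with $\mu|_D=\theta_0$ against which every loyal policy has gain $0$.*

*Proof.* Let $W\supseteq U$ be the set of certified states. Taking a product, we may use one polynomial $p$ for all of them. Fix $s\notin W$, and put

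$$M(a,b)=\gamma P(W|s,a,b),\qquad B^0=\{b\in B_s:x_s^\top Me_b=0\}.$$

We claim that some $y\in\Delta(B^0)$ satisfies $(G_sy)_a=0$ for all $a\in A_s$, and that we can take $y=\theta_0(s)$ if $s\in D$.

Let $\xi(\theta)\in\Delta(A_s)$ be a polynomial with $\xi\ge x_s/2$. By Lemma A.1, a rule can draw its first action from $\xi$. Let it continue with a certifying rule in $W$ and with $\sigma$ elsewhere. Its gain is at least

$$\sum_{b\in B_s}\mu(b|s)\,\xi^\top(G_s+pM)e_b-\beta_s.\tag{5}$$

*Case $s\in D$.* Put $g_a(\theta)=\sum_{b\in B_s}G_s(a,b)\theta(b|s)$. Then $\sum_ax_s(a)g_a=0$, so we may take $\xi_a=x_s(a)(1+g_a/2)$. The sum in (5) is at least

$$\frac12\sum_ax_s(a)g_a^2+\frac p2\sum_{b\in B_s}\theta(b|s)\,x_s^\top Me_b.$$

This polynomial takes values in $[0,1]$. It must vanish at $\theta_0$, since otherwise (4) would certify $s$. As $\operatorname{supp}\theta_0(s)\subseteq B_s$, the claim follows.

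*Case $s\notin D$.* If the claim fails, separation gives $u\in\mathbb R^{A_s}$ with $u^\top G_se_b\ge1$ for all $b\in B^0$. Subtracting a multiple of $x_s$ makes the entries of $u$ sum to $0$ and preserves these inequalities. Take $\xi=x_s+\eta pu$ for a small $\eta\in(0,1)$.

Each column in $B^0$ then pays at least $\eta p$. Each column $b\in B_s\setminus B^0$ pays at least $p\,(\frac12x_s^\top Me_b-\eta\|u\|_1)$, which is at least $\eta p$ for small $\eta$. So (5) is at least $\eta p-2\beta_s$, and (4) certifies $s$. This is a contradiction.

Let $\mu$ play the claimed $y$ at each $s\notin W$, and let it agree with $\theta_0$ on $D\cap W$. Against $\mu$, a loyal policy never enters $W$, and every term of (1) has mean $0$. $\square$

For a policy or a rule, let $w(\cdot,\theta)$ denote its minimum gain over all $\mu$ with $\mu|_D=\theta$. By coupling actions, $w(\pi,\cdot)$ is $(1-\gamma)^{-1}$-Lipschitz in $\ell_1$. Coupling the records as well shows that $w(R,\cdot)$ is $(m+(1-\gamma)^{-1})$-Lipschitz for every $m$-record rule $R$.

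**Lemma A.6.** *Suppose that $s_0$ is certified, that $\pi=\sum_i\alpha_i\pi_i$ is a finite mixture of distinct playable policies, and that $w(\pi,\theta_0)>0$. For every $\epsilon\in(0,1)$, some risk-free rule $R'$ satisfies $w(R',\theta_0)\ge(1-\epsilon)w(\pi,\theta_0)$.*

*Proof.* Average a certifying rule with rules that witness playability of the $\pi_i$. The resulting rule $R$ has gain at least a polynomial $p:\Theta\to[0,1]$ with $p(\theta_0)>0$. It outputs $\pi_i$ with a probability $f_i\in\mathcal P$ such that $f_i(\theta_0)>0$. Put $f=\prod_if_i$ and

$$h(\theta)=(1-\epsilon)\,\frac{f(\theta)p(\theta)}{f(\theta_0)p(\theta_0)}\left(1-\frac{\|\theta-\theta_0\|_2^2}{2|D|+1}\right)^{j}.$$

Choose an open neighborhood $O$ of $\theta_0$ on which $w(\pi,\cdot)\ge0$ and $(1-\epsilon)fp<f(\theta_0)p(\theta_0)$. For large $j$, we have $h\le p/2$ outside $O$. Thus $0\le h<1$ on $\Theta$.

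Consider the mixture $R'=(1-h)R+h\pi$. Its gain is nonnegative on $O$. Outside $O$, its gain is at least $(1-h)p-h\ge0$. Since $h(\theta_0)=1-\epsilon$, it has the required gain at $\theta_0$.

It remains to show that $R'$ is a rule. This is not immediate, because a coin of bias $h$ may be impossible to toss with finitely many records. The total weight of $\pi_i$ in $R'$ is

$$f_i\cdot\big(1-h+\alpha_i\,h/f_i\big).$$

Here $h/f_i$ is a nonnegative polynomial, so the second factor is a strictly positive polynomial. The weight of any other output is its weight in $R$ times the strictly positive polynomial $1-h$. By Lemma A.1, all these weights belong to $\mathcal P$, and $R'$ can be sampled. $\square$

**Attaining the value at $\theta_0$.** If $g_{\rm RF}=0$, use $\sigma$. Otherwise, Lemmas A.3 and A.5 show that $s_0$ is certified. Take a nearly optimal policy in (2) and switch it to $\sigma$ after $T$ steps. This changes its gain by at most $\gamma^T$. By Lemma A.3 and Kuhn's theorem, the result is a finite mixture of the policies in Lemma A.4. So Lemma A.6 applies for large $T$.

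Let $F_m(D,\theta)$ be the supremum of $w(R,\theta)$ over risk-free $m$-record rules. It is nondecreasing in $m$, and we have shown that

$$\lim_{m\to\infty}F_m(D,\theta_0)\ge g_{\rm RF}.\tag{6}$$

**One rule for all targets.** For each of the $n$ episodes, independently draw a uniform state $s$. If the episode records an action at $s$, keep player 2's action from the first visit. Whether such a visit occurs is decided before this action is drawn. Hence, conditional on the drawn states and on which episodes yield a sample, the kept actions are independent with laws $\mu(s)$.

Let $\hat D$ be the set of states with at least $2\lceil\sqrt n\rceil$ samples. Use $\lceil\sqrt n\rceil$ samples from each of these states to form the empirical policy $\hat\theta$. With $m=\lfloor n^{1/8}\rfloor$, choose a risk-free $m$-record rule for $\hat D$ whose worst-case gain at $\hat\theta$ is within $1/n$ of $F_m(\hat D,\hat\theta)$. Run it on the unused samples. This defines $R_n$.

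Conditional on the choice of rule, its records have the correct law. So $R_n$ is risk-free for every $\rho$.

For fixed $\rho$ and $\pi_B$, we have $\Pr(\hat D=D)\to1$. Conditional on this event, $\mathbb E\|\hat\theta-\theta_0\|_1=O(n^{-1/4})$. Applying the Lipschitz bound twice gives

$$\min_{\mu\in\mathcal C_D}\Gamma(R_n,\mu)\ge F_m(D,\theta_0)-O(mn^{-1/4})-o(1).$$

Together with (6) and part (a), this proves the theorem. $\square$

## Proof of Corollary 4.3

Let $\nu$ be an alibi, and let $s$ be reachable under $(\sigma,\nu)$. If $(G_s\nu(s))_a>0$ for some $a$, then playing $a$ at the first visit to $s$ and following $\sigma$ otherwise has positive gain. So $\nu(s)$ is the optimal strategy of $G_s$. By induction, $\nu$ equals the equilibrium policy on $S^\circ$. In the first case of the corollary, there is therefore no alibi.

In the second case, use the construction in Lemma A.3 with $S\setminus S^\circ$ in place of $U$. It applies because a unique equilibrium is strictly complementary. It gives an alibi whose best responses never deviate until player 2 has deviated. Conversely, all such policies have gain $0$ against every alibi, by (1). $\square$

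## Proof of Theorem 4.5

Let $\bar x(q)$ be the expected output. It is a polynomial in $q$. If $\tau(q)=0$, then every dataset possible under $q$ is possible under $Ly^\circ$. As in Theorem 4.2(a), all outputs on these datasets must best respond to $y^\circ$. Hence $\bar x(q)\in X_2$.

Next, let $y^*\in Y^*$ and $y\in\Delta(B)$, and put $y_\epsilon=(1-\epsilon)y^*+\epsilon y$. Since $Gy^*\le0$,

$$0\le\bar x(Ly_\epsilon)^\top Gy_\epsilon\le\epsilon\,\bar x(Ly_\epsilon)^\top Gy.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $\bar x(Ly^*)$ is an optimal strategy. By complementary slackness with $y^\circ$, the polynomials $q\mapsto\bar x(q)^\top Ge_b$, for $b\in B^\circ$, vanish on the convex set $LY^*$. They therefore vanish on its affine hull.

A probability vector with $d(q)=0$ lies in this affine hull and has $\tau(q)=0$. Thus $\bar x(q)\in X_{k(q)}$ in every tier, which proves the bound. $\square$

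## Proof of Proposition 4.6

Let $G^\circ$ be the $A^\circ\times B^\circ$ submatrix of $G$, and let $L^\circ$ consist of the $B^\circ$ columns of $L$. Complementary slackness gives $Y^*\subseteq\ker G^\circ$, viewed as a subspace of $\mathbb R^{B^\circ}$. Conversely, for $v\in\ker G^\circ$ and small $\epsilon$, strict complementarity shows that $y^\circ+\epsilon v$ is a positive multiple of an optimal strategy. Hence $K=L^\circ\ker G^\circ$. The same argument for player 1 gives the description of $X_1$ after Definition 4.4.

Let $Q$ be the orthogonal projection onto $K^\perp$. Since $QL^\circ$ vanishes on $\ker G^\circ$, we have $QL^\circ=\Phi G^\circ$ for some matrix $\Phi$. Define $u(z)=\Phi^\top Qe_z-c_zx^\circ$, where $c_z$ makes the entries sum to $0$, and put $x_0(z)=x^\circ+\eta u(z)$.

Write $y=y'+y''$, with $y'$ supported on $B^\circ$ and $y''$ on its complement. Then $\|y''\|_1=\beta$. Since $x^{\circ\top}G^\circ=0$,

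$$\mathbb E[u(z)]^\top Gy'=(Qq)^\top QLy'=d^2-(Qq)^\top Ly''\ge d^2-\beta.$$

Also, $\mathbb E[u(z)]^\top Gy''\ge-\beta\max_z\|u(z)\|_1$. Strict complementarity gives $x^{\circ\top}Gy\ge\kappa\beta$ for a constant $\kappa>0$. Both stated inequalities follow for small $\eta$.

If the resulting lower bound vanishes at some $y$ with $Ly=q$, then $k(q)=1$ and $y$ is supported on $B^\circ$. In that case $u_1(q)=0$. Compactness of $\{y:Ly=q\}$ gives the last claim. $\square$

## Proof of Theorem 4.7

Put $\delta=m^{-4}$ and $\omega_i=\phi_i^\top q$, so that $\sum_i\omega_i^2=d^2$. By Hoeffding's inequality, we can choose $C_0$ so that each of the following two events has probability at most $\delta$:

- $\|\hat q-q\|_1>\varepsilon$;
- some block's average sign differs from its mean $\omega_i$ by more than $\varepsilon$.

We may assume that $m$ is large, since bounded $n$ is covered by enlarging $C$.

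*Validity.* We have $-\delta\le\zeta\le1$. So the entries of $\hat x$ sum to $1$, are at least $-\delta$, and can be negative only on $A^\circ$. Adding $x_0(z)/m\ge x^\circ/(2m)$ makes the output nonnegative.

*Candidates.* Every $(x,\lambda)\in\mathcal V_k$ satisfies $x^\top Gy\ge\lambda^\top q$. Hence, when $\|\hat q-q\|_1\le\varepsilon$, both branches of step 1 give

$$\hat x_k^\top Gy\ge\max\{0,\ u_k(q)-2\Lambda\varepsilon\}.$$

Moreover, $x^\top Gy\ge-\beta$ for every $x\in X_1$. Writing $g_k=\mathbb E[\hat x_k]^\top Gy$, we obtain

$$g_1\ge-\delta\beta,\qquad g_2,g_3\ge-\delta,\qquad g_k\ge u_k(q)-2\Lambda\varepsilon-2\delta.\tag{7}$$

*Signed test.* Let $a(\omega)$ be the probability that the average of $m$ independent signs with mean $\omega$ lies in $[-\varepsilon,\varepsilon]$. With $p=(1+\omega)/2$, it equals $\Pr(j\le\mathrm{Bin}(m,p)\le m-j)$ for an integer $1\le j\le m/2$. Its derivative in $p$ is

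$$m\binom{m-1}{j-1}\Big[p^{j-1}(1-p)^{m-j}-p^{m-j}(1-p)^{j-1}\Big],$$

which has the sign of $\frac12-p$. So $a$ is maximal at $\omega=0$. As a Bernstein polynomial with coefficients in $[0,1]$, it also satisfies $|a''(\omega)|\le m^2$. Thus $0\le a(0)-a(\omega)\le m^2\omega^2$, and

$$h:=\mathbb E\zeta=a(0)^r-\prod_ia(\omega_i)\quad\text{satisfies}\quad0\le h\le\min\{1,m^2d^2\}.$$

If $d>2\varepsilon\sqrt r$, then some $|\omega_i|$ exceeds $2\varepsilon$, and $h\ge1-2\delta$.

*Risk-freeness.* Step 3 selects $\hat x_3$ with probability $h'=1-(1-\tau)^m$. Columns in $B^\circ$ produce only signals in $Z^\circ$, so $h'\le m\tau\le m\beta$. By independence of the blocks,

$$\mathbb E[\hat x]^\top Gy=h'g_3+(1-h')\big((1-h)g_1+hg_2\big).\tag{8}$$

Proposition 4.6 and (7) now bound the total gain below by

$$\frac\eta m(d^2+\beta)-\delta\big(m\beta+\beta+m^2d^2\big).$$

This is nonnegative once $m\ge\max\{2,1/\eta\}$.

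*Rate.* We have $0\le u_1\le u_2\le u_3\le1$, and (8) is a convex combination of the $g_k$. Its weight on $g_1$ is at most $2\delta$ if $d>2\varepsilon\sqrt r$. Its total weight on $g_1$ and $g_2$ is at most $1/m$ if $\tau\ge\log m/m$. Step 4 costs at most $1/m$. Inequality (3) follows from (7). $\square$

## Proof of Theorem 4.8

Take $L$ to be the identity and

$$G=\begin{pmatrix}0&0&1\\1&-1&1\end{pmatrix}.$$

The value is $0$, and $Z^\circ=\{1,2\}$. Put $\tau=n^{-3/4}$ and $\epsilon=\frac18\sqrt{\log n/n}$, and consider the two targets

$$y^\pm=\Big(\frac{1-\tau\pm\epsilon}2,\ \frac{1-\tau\mp\epsilon}2,\ \tau\Big).$$

Let $p^\pm$ be the probability that the rule plays the second row against $y^\pm$. Its gains are $\tau\pm\epsilon p^\pm$. Risk-freeness therefore forces $p^-\le\tau/\epsilon$.

For large $n$, we have $D_{\rm KL}(y^+\|y^-)=\epsilon\log\frac{1-\tau+\epsilon}{1-\tau-\epsilon}\le3\epsilon^2$. If $p^+\ge\frac12$, the data processing inequality gives

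$$\frac3{64}\log n=3n\epsilon^2\ge p^+\log\frac1{p^-}-\log2\ge\frac18\log n-O(1),$$

which is false for large $n$. So $p^+<\frac12$. Since $u_3(y^+)=\tau+\epsilon$, the rule falls short by at least $\epsilon/2$. $\square$
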